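# A Multirate Extragradient Method for Common Solutions of Generalized Equilibrium and Fixed Point Problems, with Sharp Deterministic Cost Bounds for Finite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an extragradient scheme for a consistent, at most countable system of monotone generalized equilibrium problems with Lipschitz continuous operators in a Hilbert space. Such a system may contain variational inequalities and fixed point problems for nonexpansive mappings. The scheme converges strongly to the common solution nearest to the starting point, with explicit bounds for the residuals, and it treats each problem at its own frequency. Suppose that the number $m\ge2$ of problems is fixed, that a common solution lies within distance $R$, and that the residual tolerances are $\delta_1\le\dots\le\delta_m\le R/32$. Put $\delta_i^*=\max\{\delta_i,\delta_2\}$. Then the $i$th problem is evaluated $O(R^2/(\delta_i\delta_i^*))$ times, in $O(R/\delta_i^*)$ uninterrupted runs. In infinite dimensions, no deterministic algorithm can lower the worst-case order of any one of these $2m$ counts.

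**Key words.** Generalized equilibrium problem; Extragradient method; Nonexpansive mapping; Strong convergence; Rate of convergence; Oracle complexity.

**2020 Mathematics subject classification:** 47J25, 47H05, 47H09, 65K15, 65Y20.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. A bifunction $F:C\times C\to\mathbb R$ and a mapping $B:C\to H$ define the *generalized equilibrium problem*
$$\text{find } y\in C \text{ with } F(y,z)+\langle By,z-y\rangle\ge0\quad\text{for all } z\in C. \tag{1.1}$$
We write $GEP(C,F,B)$ for its solution set. The variational inequality for a mapping $A$ has solution set $VI(C,A)=GEP(C,0,A)$. A mapping $S:C\to C$ has fixed point set $\operatorname{Fix}(S)=GEP(C,0,I-S)$.

Peng and Wong [15, Theorem 3.1] combined the extragradient method with the shrinking projection method of Takahashi, Takeuchi and Kubota [16]. Let $T_r$ be the resolvent of $F$. Starting from $x_1=x\in C$ and $C_1=C$, their scheme is
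$$\begin{cases}u_n=T_{r_n}(x_n-r_nBx_n),\qquad y_n=P_C(u_n-\lambda_nAu_n),\\ z_n=\alpha_nx_n+(1-\alpha_n)S_nP_C(u_n-\lambda_nAy_n),\\ C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x.\end{cases}\tag{1.2}$$
For suitable parameters they proved strong convergence to the projection of $x$ onto the set $GEP(C,F,B)\cap VI(C,A)\cap\bigcap_n\operatorname{Fix}(S_n)$, assumed nonempty. In their theorem $F$ satisfies (A1)–(A4) below, $A$ is monotone and Lipschitz continuous, and $B$ is inverse strongly monotone. The nonexpansive mappings $S_n$ satisfy the NST-condition (I) with a family $\Gamma$ of nonexpansive mappings. This means that both families have the same common fixed points and that, for bounded $\{t_n\}$, $t_n-S_nt_n\to0$ implies $t_n-Tt_n\to0$ for each $T\in\Gamma$.

Strong convergence is known for larger systems. Combettes and Hirstoaga [7] treated countably many equilibrium problems through their resolvents. Censor, Gibali, Reich and Sabach [6] treated finitely many variational inequalities by extragradient steps. Recently Uba [18] treated countable mixed systems in Banach spaces. These theorems are qualitative. When each of finitely many problems contributes its own half-space, the usual summation argument bounds the residuals at the best of the first $n$ iterates by $O(R/\sqrt n)$, where $R$ is the distance from $x$ to the common solution set. This charges $O(R^2/\delta_1^2)$ iterations to every problem, $\delta_1$ being the smallest tolerance.

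For a *single* problem, anchoring gives the optimal residual rate $O(1/n)$; see Lieder [10], Diakonikolas [8], Yoon and Ryu [19], and Park and Ryu [14]. For a *sum* of convex functions, Lan, Lee and Zhou [9] reduced the number of exchanges between the summands by taking local steps, and Zhang and Jaillet [20] allowed different exchange frequencies. Zhang, Choudhury, Stich and Loizou [21] studied local steps for sums of operators under conditions of strong monotonicity and cocoercivity type. A zero of a sum of monotone operators, however, need not be a common zero, even when common zeros exist.

We reach the conclusion of Peng and Wong with a different scheme, which comes with explicit residual bounds (Theorem 3.1). It does not use the sets $C_n$, the NST-condition or inverse strong monotonicity. For a fixed finite number of problems, and among deterministic algorithms, its cost is optimal in order for every problem at once (Theorems 3.2 and 3.3). With tolerances $\delta_1\le\delta_2\le\cdots$, the orders are as follows. A *visit* is an uninterrupted run of evaluations of one problem.

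| | Summation argument | Evaluations here | Visits here |
|---|---|---|---|
| Problem $1$ | $R^2/\delta_1^2$ | $R^2/(\delta_1\delta_2)$ | $R/\delta_2$ |
| Problem $i\ge2$ | $R^2/\delta_1^2$ | $R^2/\delta_i^2$ | $R/\delta_i$ |

To our knowledge, this simultaneous determination of the separate costs is new. We also show that (1.2) can need order $\delta^{-4}$ iterations to bring the residual of the variational inequality below $\delta$ (Example 3.4).

Several ingredients are borrowed. The basic step is Tseng's [17]. The coupling by reflections is of Peaceman–Rachford type [11], and its multirate form is suggested by the passivity of delayed wave variables [2]. The analysis uses ergodic estimates as in [12] and a Brøndsted–Rockafellar argument as in [5]. The final refinement is related to recursive regularization [1]. The lower bounds use the resisting oracle technique [13] and, for visits, the alternating chain of [3].

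## 2 Preliminaries

We denote by $P_D$ the metric projection onto a nonempty closed convex set $D$. Thus $\langle x-P_Dx,z-P_Dx\rangle\le0$ for $z\in D$. We use the demiclosedness principle: if $T:H\to H$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.

The standard conditions on a bifunction $F$ are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([4, 7]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $y=T_rx\in C$ such that*
$$F(y,z)+\tfrac1r\langle z-y,y-x\rangle\ge0\quad\text{for all } z\in C.$$
*The resolvent $T_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $GEP(C,F,0)$.*

For the rest of this section, $F$ satisfies (A1)–(A4), $B:C\to H$ is monotone and $k$-Lipschitz continuous with $k>0$, and $s=1/(2k)$. The bifunction $G(y,z)=F(y,z)+\langle By,z-y\rangle$ also satisfies (A1)–(A4). Let $J_r$ be its resolvent, which is used only in the proofs. For $y\in C$ put
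$$My=\{v\in H: G(y,z)\ge\langle v,z-y\rangle\ \text{ for all } z\in C\}.$$
By (A2), $M$ is monotone. Moreover, $0\in My$ if and only if $y$ solves (1.1), and $y=J_rx$ if and only if $(x-y)/r\in My$.

The *residual* of (1.1) at $z\in C$ is
$$\operatorname{res}(z)=\|z-T_s(z-sBz)\|.$$
For a variational inequality this is $\|z-P_C(z-sBz)\|$. For a nonexpansive $S:C\to C$, with $F=0$, $B=I-S$ and $k=2$, it is $\frac14\|z-Sz\|$.

Put $\rho_r(z)=\|z-J_rz\|$. Both $J_r$ and $I-J_r$ are nonexpansive, and $y=J_r(y+rv)$ when $v\in My$. Hence
$$|\rho_r(z)-\rho_r(z')|\le\|z-z'\|,\qquad \rho_r(z)\le\|z-y\|+r\|v\|\quad(v\in My).\tag{2.1}$$
Since $J_sz=T_s(z-sBJ_sz)$ and $sk=\frac12$, we also have
$$\operatorname{res}(z)\le\tfrac32\rho_s(z)\qquad(z\in C).\tag{2.2}$$

A *step* from $u\in C$ with target $a\in H$ and weight $h\in(0,1]$ computes
$$y=T_{s/(1+h)}\Big(\frac{u+ha-sBu}{1+h}\Big),\qquad u^+=P_C\big(y+s(Bu-By)\big).\tag{2.3}$$
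Put $\tilde u=y+s(Bu-By)$ and define $v$ by $sv=u-\tilde u-h(y-a)$. The definition of $y$ says exactly that $v\in My$. We have $\|\tilde u-y\|\le\frac12\|u-y\|$ and
$$\|u-z\|^2-\|\tilde u-z\|^2=\|u-y\|^2-\|\tilde u-y\|^2+2\langle u-\tilde u,y-z\rangle .$$
Therefore, for every $z\in C$,
$$\|u^+-z\|^2\le\|u-z\|^2-\tfrac34\|u-y\|^2-2\langle sv+h(y-a),y-z\rangle.\tag{2.4}$$

Given a positive integer $L$, perform $L$ successive steps from $u$ with target $a$ and weight $1/L$. Let $(y_l,v_l)$, $1\le l\le L$, be the pairs obtained, and let $u'$ be the last point. Define
$$E_L(u,a)=(u',b),\qquad\text{where } b=\frac2L\sum_{l=1}^Ly_l-a .$$

**Lemma 2.2.** *For every $z\in C$,*
$$4s\sum_{l=1}^L\langle v_l,y_l-z\rangle\le\|a-z\|^2-\|b-z\|^2+2\|u-z\|^2-2\|u'-z\|^2 .$$

*Proof.* Add the $L$ inequalities (2.4) and multiply by $2$. It remains to note that, by convexity,
$$\frac4L\sum_l\langle y_l-a,y_l-z\rangle=\frac1L\sum_l\|2y_l-a-z\|^2-\|a-z\|^2\ge\|b-z\|^2-\|a-z\|^2.\qquad\square$$

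Next let $Q=2^q$ with an integer $q\ge0$, and let $z_0=z\in C$. For $0\le j<q$, obtain $z_{j+1}$ from $z_j$ by $4(j+2)2^{q-j}$ steps with target $z_j$ and weight $2^{j-q}$. Put $\Pi_Q(z)=z_q$. In particular, $\Pi_1$ is the identity.

**Lemma 2.3.** *The computation of $\Pi_Q(z)$ takes at most $24Q$ steps, and*
$$\|\Pi_Q(z)-z\|\le8\rho_{sQ}(z),\qquad \rho_s(\Pi_Q(z))\le\frac3Q\,\rho_{sQ}(z).$$

*Proof.* The count follows from $\sum_{j\ge0}4(j+2)2^{-j}=24$. For $0\le j\le q$ put
$$r_j=s2^{q-j},\qquad p_j=J_{r_j}z_j,\qquad \varepsilon_j=\|z_j-p_j\|/r_j.$$
Consider a step with target $z_j$ and weight $h=s/r_j$. Since $(z_j-p_j)/r_j\in Mp_j$, monotonicity gives
$$\langle sv+h(y-z_j),y-p_j\rangle\ge h\|y-p_j\|^2.$$
So (2.4) yields
$$\|u^+-p_j\|^2\le\|u-p_j\|^2-\tfrac34\|u-y\|^2-2h\|y-p_j\|^2\le(1-\tfrac38h)\|u-p_j\|^2 .$$
There are $4(j+2)/h$ such steps, and $e^{-3/4}<\frac12$. Hence $\|z_{j+1}-p_j\|\le2^{-j-2}r_j\varepsilon_j$. By (2.1),
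$$r_{j+1}\varepsilon_{j+1}\le\|z_{j+1}-p_j\|+r_{j+1}\varepsilon_j .$$
Thus $\varepsilon_{j+1}\le(1+2^{-j-1})\varepsilon_j$, and $\varepsilon_j\le3\varepsilon_0$ for all $j$. The case $j=q$ is the second assertion. The first follows by summing
$$\|z_{j+1}-z_j\|\le\tfrac54r_j\varepsilon_j\le\tfrac{15}4\,2^{-j}\rho_{sQ}(z).\qquad\square$$

## 3 Main results

In this section $\mathcal I$ is $\{1,\dots,m\}$ or $\{1,2,\dots\}$. For each $i\in\mathcal I$, the bifunction $F_i$ satisfies (A1)–(A4), and $B_i:C\to H$ is monotone and $k_i$-Lipschitz continuous. We assume that
$$\Omega=\bigcap_{i\in\mathcal I}GEP(C,F_i,B_i)\neq\emptyset .$$
The objects of Section 2 for the $i$th problem are written $s_i$, $M_i$, $T_r^i$, $J^i_r$, $\rho^i_r$, $\operatorname{res}_i$, $E^i_L$ and $\Pi^i_Q$. The setting of [15] is obtained by listing the pairs
$$(F,B),\quad(0,A),\quad(0,I-S_1),\quad(0,I-S_2),\ \dots$$
in any order. The problem placed first can be given extra accuracy.

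Fix $x\in C$ and weights $w_i>0$ with $\sum_iw_i\le1$. For each $n\ge1$ choose $m_n\in\mathcal I$ and numbers $Q_n,V_{n,1},\dots,V_{n,m_n}\in\{1,2,4,\dots\}$. Within stage $n$ we abbreviate
$$V_i=V_{n,i},\quad N=\max_iV_i,\quad \tau_i=N/V_i,\quad L_1=Q_nV_1,\quad L_i=V_i\ \ (i\ge2),$$
and $i$ ranges over $1,\dots,m_n$. Starting from $x_1=x$, stage $n$ is
$$\begin{cases}
u_i=b_i=x_n\ \text{ for all } i;\\[2pt]
\text{for } t=1,\dots,N:\\
\qquad c_t=\dfrac{2x+\sum_iw_iV_ib_i}{2+\sum_iw_iV_i},\\[8pt]
\qquad\text{for each } i \text{ such that }\tau_i \text{ divides } t:\\
\qquad\qquad a=\dfrac2{\tau_i}(c_{t-\tau_i+1}+\dots+c_t)-b_i,\qquad (u_i,b_i)\leftarrow E^i_{L_i}(u_i,a);\\[8pt]
x_{n+1}=P_C\Big(\dfrac{c_1+\dots+c_N}N\Big),\qquad \hat x_n=\Pi^1_{Q_n}(x_{n+1}).
\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Let $R\ge\|x-P_\Omega x\|$. For every $n$, the scheme (3.1) satisfies*
$$\operatorname{res}_1(\hat x_n)\le\frac{180R}{\sqrt{w_1}\,Q_nV_{n,1}},\qquad 
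\operatorname{res}_i(\hat x_n)\le\frac{60R}{\sqrt{w_i}\,V_{n,i}}+\frac{480R}{\sqrt{w_1}\,V_{n,1}}\quad(2\le i\le m_n).\tag{3.2}$$
*Suppose in addition that, for each $i\in\mathcal I$, we have $m_n\ge i$ for all large $n$ and $V_{n,i}\to\infty$. Then $\{x_n\}$ and $\{\hat x_n\}$ converge strongly to $P_\Omega x$.*

*Proof.* Put $p=P_\Omega x$. We study a stage $n$ with $\|x_n-p\|\le2R$. This holds for $n=1$, and Step 2 shows that it passes to $n+1$.

*Step 1: an energy inequality.* Let $a_{ij}$ be the target and $(u_{ij},b_{ij})$ the result of the $j$th update of problem $i$, where $1\le j\le V_i$. Put $u_{i0}=b_{i0}=x_n$. The function
$$\psi_{ij}(z)=\|a_{ij}-z\|^2-\|b_{ij}-z\|^2+2\|u_{i,j-1}-z\|^2-2\|u_{ij}-z\|^2$$
is affine on $H$. Since $0\in M_ip$, Lemma 2.2 gives $\psi_{ij}(p)\ge0$.

Let $b_i$ denote the values used to compute $c_t$. Then $\sum_iw_iV_i(c_t-b_i)=2(x-c_t)$. The identity $\|2c-b-z\|^2-\|b-z\|^2=4\langle c-b,c-z\rangle$ therefore gives, for all $z\in H$,
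$$\sum_i\frac{w_i}{\tau_i}\big(\|2c_t-b_i-z\|^2-\|b_i-z\|^2\big)=\frac8N\langle x-c_t,c_t-z\rangle.\tag{3.3}$$

Fix $t\in\{0,\dots,N\}$. Write $t/\tau_i=j_i+\theta_i$ with an integer $j_i$ and $0\le\theta_i<1$, and sum (3.3) over the times $1,\dots,t$. During the $j$th period of $\tau_i$ consecutive times we have $b_i=b_{i,j-1}$, and the mean of the reflected points $2c_l-b_i$ is $a_{ij}$. By convexity, a complete period contributes at least
$$w_i\big(\|a_{ij}-z\|^2-\|b_{i,j-1}-z\|^2\big).$$
The incomplete period contributes at least $-w_i\theta_i\|b_{ij_i}-z\|^2$. Furthermore,
$$\sum_{j=1}^{j_i}\big(\|a_{ij}-z\|^2-\|b_{i,j-1}-z\|^2\big)=\sum_{j=1}^{j_i}\psi_{ij}(z)+\|b_{ij_i}-z\|^2+2\|u_{ij_i}-z\|^2-3\|x_n-z\|^2 .$$
Consequently, for all $z\in H$,
$$\begin{aligned}\sum_iw_i\Big[(1-\theta_i)\|b_{ij_i}-z\|^2&+2\|u_{ij_i}-z\|^2+\sum_{j=1}^{j_i}\psi_{ij}(z)\Big]\\&\le3\|x_n-z\|^2+\frac8N\sum_{l=1}^t\langle x-c_l,c_l-z\rangle.\end{aligned}\tag{3.4}$$

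*Step 2: boundedness.* Let $\bar c=\frac1N\sum_tc_t$. For $z=p$, every term on the left of (3.4) is nonnegative. Take $t=N$ and use the concavity of $c\mapsto\langle x-c,c-p\rangle$. Since $x_{n+1}=P_C\bar c$, we get
$$\|x_{n+1}-p\|^2\le\|\bar c-p\|^2\le\tfrac38\|x_n-p\|^2+\langle x-p,\bar c-p\rangle.\tag{3.5}$$
In particular $\|\bar c-p\|^2\le\frac32R^2+R\|\bar c-p\|$. Hence $\|x_{n+1}-p\|\le\|\bar c-p\|\le2R$.

Since $\langle x-c,c-p\rangle\le R^2/4$ for every $c$, the right side of (3.4) at $z=p$ is at most $14R^2$ for every $t$. Let
$$b_i'=b_{iV_i},\qquad u_i'=u_{iV_i},\qquad \bar b_i=\frac1{V_i}\sum_{j=0}^{V_i-1}b_{ij}.$$
Use (3.4) first with $t=N$, and then averaged over $t=0,\dots,N-1$. The mean of $1-\theta_i$ over the times with a given value of $j_i$ is at least $\frac12$. We obtain
$$\sum_iw_i\big(\|b_i'-p\|^2+2\|u_i'-p\|^2\big)\le14R^2,\qquad\sum_iw_i\|\bar b_i-p\|^2\le28R^2.\tag{3.6}$$

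*Step 3: residuals.* For a family $(\xi_i)$ in $H$, write $\|(\xi_i)\|_w=(\sum_iw_i\|\xi_i\|^2)^{1/2}$. The $V_i$ updates of problem $i$ produce $V_iL_i$ pairs $(y,v)$ with $v\in M_iy$. Let $\operatorname{mean}_i$ denote the arithmetic mean over these pairs, and put $\bar y_i=\operatorname{mean}_iy\in C$.

The mean of the points $a_{ij}$ over $j$ is $2\bar c-\bar b_i$, and the mean of the points $a_{ij}+b_{ij}$ is $2\bar y_i$. Hence $\bar y_i-\bar c=(b_i'-x_n)/(2V_i)$. By (3.6),
$$\big\|\big(V_i(\bar y_i-\bar c)\big)\big\|_w\le\tfrac12(\sqrt{14}+2)R\le3R.\tag{3.7}$$

The affine function $\varphi_i=\frac1{V_i}\sum_{j=1}^{V_i}\psi_{ij}$ has gradient
$$g_i=4(\bar b_i-\bar c)+\frac2{V_i}(b_i'+2u_i'-3x_n).$$
We have $\|b_i'+2u_i'-3p\|^2\le3(\|b_i'-p\|^2+2\|u_i'-p\|^2)$, so (3.6) yields
$$\|(g_i)\|_w\le4(\sqrt{28}+2)R+2(\sqrt{42}+6)R\le55R.\tag{3.8}$$

By Lemma 2.2,
$$\varphi_i(z)\ge4s_iL_i\operatorname{mean}_i\langle v,y-z\rangle\qquad(z\in C).\tag{3.9}$$
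The number $\operatorname{mean}_i\langle v,y-\bar y_i\rangle$ is half the mean of $\langle v-v',y-y'\rangle$ over all ordered choices of two of the pairs. Since $M_i$ is monotone, $\varphi_i(\bar y_i)\ge0$.

Now take $t=N$ and $z=\bar c$ in (3.4). The last sum there equals $-\sum_l\|c_l-\bar c\|^2$. Thus
$$\sum_iw_iV_i\varphi_i(\bar c)\le3\|x_n-\bar c\|^2\le48R^2.$$
With (3.7), (3.8) and the Cauchy–Schwarz inequality, this gives
$$\sum_iw_iV_i\varphi_i(\bar y_i)\le48R^2+165R^2=213R^2 .$$
The summands are nonnegative, so each of them is at most $213R^2$.

Fix $i$, and put
$$\mu=s_iL_i/V_i,\qquad y^*=J^i_\mu\bar y_i,\qquad v^*=(\bar y_i-y^*)/\mu\in M_iy^*.$$
Monotonicity and (3.9) give
$$4V_i\|\bar y_i-y^*\|^2=4s_iL_i\langle v^*,\bar y_i-y^*\rangle\le\varphi_i(y^*)\le\varphi_i(\bar y_i)+\|g_i\|\,\|\bar y_i-y^*\| .$$
Hence $Y=\sqrt{w_i}\,V_i\|\bar y_i-y^*\|$ satisfies $4Y^2\le213R^2+55RY$, which forces $Y\le17R$. Also $\|x_{n+1}-\bar y_i\|\le\|\bar c-\bar y_i\|$, because $\bar y_i\in C$. From (2.1) and (3.7) we conclude that, for all $r>0$,
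$$\rho^i_r(x_{n+1})\le\|x_{n+1}-y^*\|+r\|v^*\|\le\frac{20R}{\sqrt{w_i}}\Big(\frac1{V_i}+\frac r{s_iL_i}\Big).$$

Take $r=s_1Q_n$ for $i=1$ and $r=s_i$ for $i\ge2$. In both cases the right side equals $40R/(\sqrt{w_i}V_i)$. Lemma 2.3 and (2.1) now yield
$$\begin{gathered}\|\hat x_n-x_{n+1}\|\le\frac{320R}{\sqrt{w_1}V_1},\qquad \rho^1_{s_1}(\hat x_n)\le\frac{120R}{\sqrt{w_1}Q_nV_1},\\ \rho^i_{s_i}(\hat x_n)\le\frac{40R}{\sqrt{w_i}V_i}+\frac{320R}{\sqrt{w_1}V_1}\quad(i\ge2).\end{gathered}\tag{3.10}$$
Together with (2.2), these inequalities prove (3.2).

*Step 4: strong convergence.* Write $\bar c^{\,n}$ for the point $\bar c$ of stage $n$. By (3.7),
$$\|\bar c^{\,n}-x_{n+1}\|\le\|\bar c^{\,n}-\bar y_1\|\le\frac{3R}{\sqrt{w_1}V_{n,1}}\to0 .$$
By (3.10), $\hat x_n-x_{n+1}\to0$ and $\hat x_n-J^i_{s_i}\hat x_n\to0$ for every $i$. By demiclosedness, every weak cluster point of the bounded sequence $\{\bar c^{\,n}\}$ lies in $\Omega$. Hence
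$$\limsup_n\langle x-p,\bar c^{\,n}-p\rangle\le0.$$
By (3.5), the finite number $D=\limsup_n\|x_n-p\|^2$ satisfies $D\le\frac38D$. Thus $x_n\to p$, and then $\hat x_n\to p$. $\square$

We now count the work. A *call* to problem $i$ is one evaluation of $B_i$ or of a resolvent $T^i_r$. A *visit* to problem $i$ is a maximal run of consecutive calls to that problem. The number of visits thus measures how often control must pass to problem $i$ from the others. A step (2.3) consists of three calls and one further projection onto $C$.

**Theorem 3.2.** *Let $\mathcal I=\{1,\dots,m\}$ with $m\ge2$, and let $R\ge\|x-P_\Omega x\|$. Let $0<\delta_1\le\dots\le\delta_m\le R$ and $\delta_i^*=\max\{\delta_i,\delta_2\}$. The parameters can be chosen, using only $m$, $R$ and the $\delta_i$, so that one stage of (3.1) gives $\operatorname{res}_i(\hat x_1)\le\delta_i$ for all $i$. For every $i$, this stage makes*
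$$O\Big(\frac{mR^2}{\delta_i\delta_i^*}\Big)\ \text{calls}\qquad\text{and}\qquad O\Big(\frac{\sqrt m\,R}{\delta_i^*}\Big)\ \text{visits}$$
*to problem $i$. The implied constants are absolute.*

*Proof.* Take $m_1=m$ and $w_i=1/m$. Let $V_i$ be the least power of two with $V_i\ge540\sqrt m\,R/\delta_i^*$, and let $Q_1$ be the least power of two with $Q_1\ge\delta_2/\delta_1$. By (3.2),
$$\operatorname{res}_1(\hat x_1)\le\frac{\delta_2}{3Q_1}\le\delta_1,\qquad \operatorname{res}_i(\hat x_1)\le\tfrac19\delta_i+\tfrac89\delta_2\le\delta_i\quad(i\ge2).$$
Problem $i\ge2$ receives $V_i^2$ steps in at most $V_i$ visits. Problem $1$ receives at most $Q_1(V_1^2+24)$ steps in at most $V_1+1$ visits. $\square$

For the lower bounds, fix $m\ge2$, $R>0$ and $k_1,\dots,k_m>0$. Call a system *admissible* if
$$C=H=\ell^2,\qquad F_i=0,\qquad B_i=\tfrac{k_i}2(I-U_i),$$
where each $U_i$ is affine and nonexpansive, and if $\Omega$ contains a point of norm at most $R$. Then $\operatorname{res}_i(z)=\frac14\|z-U_iz\|$. Each $B_i$ is inverse strongly monotone, and for $k_i=2$ problem $i$ is the fixed point problem for $U_i$. So each of these problems can play any of the three roles in (1.2).

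A deterministic algorithm may choose each call, and its output, as an arbitrary function of the earlier answers. The resolvents of an admissible system are the identity, so we may regard every call as an evaluation of some $U_i$.

**Theorem 3.3.** *Let $0<\delta_1\le\dots\le\delta_m\le R/32$ and $\delta_i^*=\max\{\delta_i,\delta_2\}$. Suppose that, on every admissible system, a deterministic algorithm stops after finitely many calls and returns a point $z$ with $\operatorname{res}_i(z)\le\delta_i$ for all $i$. Then, for each $i$:*

(a) *on some admissible system it makes at least $R^2/(288\,\delta_i\delta_i^*)$ calls to problem $i$;*

(b) *on some admissible system it makes at least $R/(32\,\delta_i^*)$ visits to problem $i$.*

*No bound is imposed on the number of calls to the other problems or, in (b), on the length of a visit.*

*Proof.* Put $j=2$ if $i=1$, and $j=1$ otherwise. Then $\delta:=\delta_i^*=\max\{\delta_i,\delta_j\}$. All mappings other than $U_i$ and $U_j$ will be the identity.

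(a) Suppose that the algorithm never makes more than $K$ calls to problem $i$. Put
$$q=\lceil\delta/\delta_i\rceil,\qquad d=q+K+1,\qquad\gamma=R/\sqrt d.$$
Fix orthonormal vectors $e_1,\dots,e_q$. Let $U_j$ be the projection onto
$$\{z:\langle z,e_l\rangle=\gamma\ \text{ for } 1\le l\le q\}.$$
When the $t$th call to problem $i$ is made, at a point $\xi_t$, choose a unit vector $e_{q+t}$ orthogonal to $e_1,\dots,e_{q+t-1}$ and to $\xi_1,\dots,\xi_t$. Give the answer
$$\sum_{l<q+t}\langle\xi_t,e_l\rangle e_{l+1}.$$

After any $t\le K$ such calls, the chosen vectors can be completed to an orthonormal family $e_1,\dots,e_d$ by vectors orthogonal to $\xi_1,\dots,\xi_t$. The linear nonexpansive mapping
$$U_iz=\sum_{l=1}^{d-1}\langle z,e_l\rangle e_{l+1}+\langle z,e_d\rangle e_1$$
then reproduces all the answers. The resulting system is admissible, because $\gamma(e_1+\dots+e_d)\in\Omega$ has norm $R$. Hence the algorithm stops after at most $K$ such calls, with some output $z$. Choose the completing vectors, among which is $e_d$, to be orthogonal to $z$ as well.

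Put $\zeta_l=\langle z,e_l\rangle$ and $\zeta_0=\zeta_d=0$. We have $\langle z-U_iz,e_l\rangle=\zeta_l-\zeta_{l-1}$ and $\|z-U_iz\|\le4\delta_i$. So $|\zeta_l|\le4\sqrt q\,\delta_i$ for $l\le q$. Therefore
$$\gamma\sqrt q\le\Big(\sum_{l=1}^q(\gamma-\zeta_l)^2\Big)^{1/2}+\Big(\sum_{l=1}^q\zeta_l^2\Big)^{1/2}\le4\delta_j+4q\delta_i\le12\delta .$$
Thus $d\ge qR^2/(144\delta^2)\ge4q$, and
$$K=d-q-1\ge\frac d2\ge\frac{R^2}{288\,\delta_i\delta}.$$

(b) Suppose that the algorithm never makes more than $V$ visits to problem $i$. Put $d=2V+2$ and $\gamma=R/\sqrt d$. For orthonormal vectors $e_1,e_2,\dots$, write $\zeta_l=\langle z,e_l\rangle$ for $l\ge1$, and put $\zeta_0=\gamma$. Let *equation $l$* be $\zeta_l=\zeta_{l+1}$.

For $0\le r\le d-1$, define a system $\Sigma_r$ from the equations $0,\dots,r$. In it, $U_j$ projects onto the solution set of the even-numbered equations and $U_i$ onto that of the odd-numbered ones. The system depends only on $e_1,\dots,e_{r+1}$, and it is admissible because $\gamma(e_1+\dots+e_{r+1})\in\Omega$. Equations of equal parity have orthogonal normals. Hence each projection acts on its equations separately, and an equation that already holds has no effect.

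Divide the calls to problems $i$ and $j$ into consecutive phases $0,1,2,\dots$. Even phases consist of calls to $j$ and odd phases of calls to $i$, and only phase $0$ may be empty. At the start of phase $r$, choose a unit vector $e_{r+1}$ orthogonal to $e_1,\dots,e_r$ and to all points queried in earlier phases. During this phase, answer according to $\Sigma_r$.

A point queried in phase $r$ is orthogonal to all the later vectors $e_{r+2},e_{r+3},\dots$. It therefore satisfies every equation $l\ge r+2$, while equation $r+1$ belongs to the other problem. So during phase $r$ the whole history agrees with the admissible system $\Sigma_r$. It follows that each phase is finite. Distinct odd phases contain distinct visits to problem $i$, so the algorithm stops in some phase $r\le2V$, with an output $z$.

Complete the orthonormal family by vectors $e_{r+2},\dots,e_d$ orthogonal to $z$ and to all queried points. The history then agrees with $\Sigma_{d-1}$, and $\zeta_d=0$. Consequently
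$$32\delta^2\ge\|z-U_iz\|^2+\|z-U_jz\|^2\ge\frac12\sum_{l=0}^{d-1}(\zeta_l-\zeta_{l+1})^2\ge\frac{\gamma^2}{2d}=\frac{R^2}{2d^2}.$$
Thus $d\ge R/(8\delta)\ge4$, and $V=d/2-1\ge d/4\ge R/(32\delta)$. $\square$

By part (a), a deterministic method with a bounded number of calls per visit, such as (1.2), needs at least order $R^2/\delta^2$ visits in the worst case for a common tolerance $\delta$. For fixed $m$, the scheme (3.1) needs only order $R/\delta$. Under the hypotheses of [15], the scheme (1.2) can be slower still.

**Example 3.4.** Let $K\ge16$ be an integer, and let $C=H=\ell^2$ with orthonormal basis $e_0,e_1,\dots$. Put
$$p=e_0,\qquad \eta=\frac1{4\sqrt K},\qquad \sigma=\sqrt{\eta/2},\qquad Az=\sigma\big(\langle z-p,e_0\rangle e_1-\langle z-p,e_1\rangle e_0\big).$$
The mapping $A$ is monotone and $1$-Lipschitz continuous. In (1.2) take $x=0$, $F=0$, $B=0$, $\alpha_n=0$ and $\lambda_n=\frac12$. We choose the $S_n$ so that $z_1=p/2$ and, for $2\le n\le K$,
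$$x_n=\frac p4+\eta\sum_{l=2}^{n-1}e_l,\qquad z_n=x_n+\gamma_n(x_n+e_n),\qquad\gamma_n=\frac{2\eta}{1+\|x_n\|^2}\in[\eta,2\eta].$$

For these points put $y_n=x_n-\frac12Ax_n$ and $t_n=x_n-\frac12Ay_n$. Passing from $x_n-p$ to $t_n-p$ multiplies the squared norm of the component in $\operatorname{span}\{e_0,e_1\}$ by $1-\sigma^2/4+\sigma^4/16$, and leaves the other components unchanged. Hence
$$\|x_n-p\|^2-\|t_n-p\|^2\le\sigma^2/4=\eta/8.$$
On the other hand, $\|x_n-p\|^2-\|z_n-p\|^2$ equals $\frac34$ for $n=1$. For $2\le n\le K$ it equals
$$2\gamma_n\big(\tfrac3{16}-(n-2)\eta^2-\eta\big)\ge\eta/8.$$
So $0<\|z_n-p\|\le\|t_n-p\|$, and the mapping
$$S_nz=p+\frac{\langle z-p,t_n-p\rangle}{\|t_n-p\|^2}(z_n-p)\qquad(n\le K)$$
is nonexpansive, fixes $p$ and sends $t_n$ to $z_n$. For $n>K$ let $S_n$ be the constant mapping with value $p$. The NST-condition (I) holds with this constant mapping, and the common solution set is $\{p\}$.

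It remains to check the projections. First, $C_2=\{z:\langle z,p\rangle\ge\frac14\}$, so $x_2=p/4$. For $2\le n<K$, the new half-space is $\langle x_n+e_n,z-x_n\rangle\ge\eta$. The earlier normals are orthogonal to $e_n$, so $x_n+\eta e_n\in C_{n+1}$. For $z\in C_{n+1}$ we have $\langle x_n,z-x_n\rangle\ge0$, and thus
$$\langle x_n+\eta e_n,z-x_n\rangle=(1-\eta)\langle x_n,z-x_n\rangle+\eta\langle x_n+e_n,z-x_n\rangle\ge\eta^2 .$$
This says that $P_{C_{n+1}}0=x_n+\eta e_n$, as required.

For $n\le K$, each of the points $x_n=u_n$, $y_n$ and $z_n$ has $e_0$-coordinate at most $\frac12$. Hence $\|Az\|\ge\sigma/2\ge\frac16K^{-1/4}$ whenever $z$ is one of them, although $\|x-p\|=1$.

**Remark 3.5.** (i) Rates can be obtained without knowing $R$. For an infinite system, fix $\theta\ge0$ and take
$$w_i=2^{-i},\qquad m_n=n,\qquad V_{n,i}=2^{n-i},\qquad Q_n=2^{\lceil\theta n\rceil}.$$
The first $n$ stages make $O(2^n)$ visits in all, and their total number $K_n$ of calls has order $2^{(2+\theta)n}$. Put $\beta=(1+\theta)/(2+\theta)$, which can be any number in $[\frac12,1)$. Theorem 3.1 gives $\hat x_n\to P_\Omega x$ and
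$$\operatorname{res}_1(\hat x_n)=O(K_n^{-\beta}),\qquad\operatorname{res}_i(\hat x_n)=O(K_n^{-(1-\beta)})\quad(i\ge2),$$
with constants depending on $i$, $\theta$ and $R$. By Theorem 3.3(a), the sum of these two exponents cannot be raised in a deterministic worst-case guarantee.

(ii) Theorem 3.1 applies to all data allowed in [15, Theorem 3.1]. It also allows $B$ to be merely monotone and Lipschitz continuous. The $S_i$ may be any self-mappings of $C$ for which $I-S_i$ is monotone and Lipschitz continuous, provided that $\Omega\ne\emptyset$. The NST-condition is unnecessary because (3.1) returns to each $S_i$ infinitely often, a familiar device (see [7, 18]).

(iii) The rates concern residuals, and no rate is claimed for $\|x_n-P_\Omega x\|$. Optimality is proved for deterministic algorithms in infinite dimensions and for fixed $m$. We do not claim that the factors $m$ and $\sqrt m$ in Theorem 3.2, or the numerical constants, are best possible.
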